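\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}

\title{Density estimation with multiple Gaussian kernels: a saturation theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In \cite{A06}, Alquier estimates a density by the function of least norm that satisfies one confidence interval for each element of a dictionary. This is a weighted Lasso. We study its rate on his multiple kernel dictionary, made of Gaussian kernels with dyadic bandwidths. For regularities below $1/2$ the rate is minimax up to a logarithm. For high regularities it saturates: for every sufficiently smooth density with support in a proper arc of the circle, the quadratic loss exceeds $N^{-1+\kappa}$, however the intervals are scaled, and $\kappa>0$ does not depend on the density. The proof shows that the estimator places a bounded number of kernels per bandwidth length, and that such mixtures have a finite order of approximation. The last fact comes from a uniqueness theorem for series of Gaussians.
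\end{abstract}

\maketitle

\section{Introduction: the multiple kernel setting}

Let $X_1,\dots,X_N$ be independent observations with density $f$ on the circle $\T=\R/\mathbb Z$, where $f$ is bounded by a known constant $c$. We use the circle so that boundary effects play no part. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\T)$, and $P_N$ for the empirical measure.

The method of \cite{A06} attaches to each function $\phi$ of a dictionary a confidence interval for $\langle f,\phi\rangle$. One of its estimators is the projection of $0$ on the set of functions compatible with all these intervals. On trigonometric and wavelet bases it is shown there to adapt to the regularity of $f$. Subsection 3.4 of \cite{A06} then defines it for several kernels translated along a grid, and the simulations use the kernels $\exp[-4^j(u-v)^2]$. No rate is given for this dictionary.

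These kernels are analytic, and their linear combinations approximate smooth functions at every polynomial rate. Does the multiple kernel estimator therefore adapt to every regularity? We prove that it does not.

By duality the estimator is a weighted Lasso \cite{A06,A08}, of the same form as SPADES \cite{BTWB}. The fast rates proved in these papers require conditions on the Gram matrix, and here neighbouring kernels are almost equal. Lower bounds for the Lasso without such conditions are given in \cite{CP,DHL,ZWJ}, for designs built for that purpose. Our bound concerns a standard dictionary and a fixed smooth target. Saturation is also known for kernel ridge regression \cite{LZL}, where it is read off a linear spectral filter. There is no such filter here, as the estimator chooses its own centres and bandwidths.

On the side of approximation theory, Gaussians of one bandwidth on a proportional lattice leave a saturation error \cite{MS}. Multilevel corrections are studied in \cite{HL}. With free centres and bandwidths, every order of approximation is attained \cite{HR}. We need a lower bound that allows free centres and all dyadic bandwidths, and restricts the local number of centres. We know of no earlier result of this kind for Gaussians.

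Section \ref{rates} states the results and reduces them to this approximation bound. Section \ref{unique} proves the uniqueness theorem, and section \ref{count} derives the approximation bound from it.

\section{Rates of convergence}\label{rates}

\subsection{The estimator}

Let $G_t$ be the density on $\R$ of the centred normal law with variance $t$. We put $h_j=2^{-j-1/2}$ and $t_j=h_j^2$, so that $G_{t_j}(u)$ is proportional to $\exp(-4^ju^2)$. Let $g_j$ be its periodization. The Fourier coefficients of $g_j$ are $\exp(-\pi^2\nu^24^{-j})$, and $\|g_j\|\asymp2^{j/2}$. We put $\phi_{j,x}=g_j(\cdot-x)/\|g_j\|$.

\begin{dfn}
Let $J\ge1$ and $n\ge2^J$. The dictionary consists of the constant $1$ and the $\phi_{j,x}$ with $1\le j\le J$ and $x$ in the grid $\{1/n,\dots,n/n\}$. It has $m=nJ+1$ elements. For $\tau>0$ we put
$$w(\phi)=\tau\sqrt{1+P_N(\phi^2)/c}.$$
The estimator $\hat f_\tau$ is the function $u$ of least norm such that $|\langle u,\phi\rangle-P_N\phi|\le w(\phi)$ for every $\phi$ in the dictionary.
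\end{dfn}

The constraints are compatible, since $P_N$ is a linear form on the span of the dictionary. The estimator of \cite{A06}, under its condition $\mathcal H(1)$, corresponds to
\begin{equation}\label{tau}
\tau^2=\frac{4c\,[1+\log(2m/\varepsilon)]}{N}.
\end{equation}
By \cite[Theorem 2.1]{A06}, $f$ then satisfies all the constraints with probability at least $1-\varepsilon$. For every $\tau$, the optimality conditions give
\begin{equation}\label{kkt}
\hat f_\tau=\sum_\phi\gamma_\phi\phi,\qquad
P_N\phi-\langle\hat f_\tau,\phi\rangle=\operatorname{sign}(\gamma_\phi)\,w(\phi)\quad\text{if }\gamma_\phi\ne0.
\end{equation}

\subsection{Adaptation and saturation}

Let $\Delta_1f$ be the part of the Fourier series of $f$ with $|\nu|\le2$. For $j\ge2$, let $\Delta_jf$ be the part with $2^{j-1}<|\nu|\le2^j$. At low regularity the usual slow rate argument for the Lasso is enough.

\begin{thm}\label{upper}
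Let $0<s<1/2$, and assume that $\|\Delta_jf\|\le D2^{-js}$ for all $j$. Let $\tau\le1$ be given by \eqref{tau}, and let $2^J\ge\tau^{-2/(2s+1)}$. With probability at least $1-\varepsilon$,
$$\|\hat f_\tau-f\|^2\le C(s,D)\,\tau^{\frac{4s}{2s+1}}.$$
\end{thm}

For $n\le N$ and $\varepsilon=N^{-2}$ this is the rate $(\log N/N)^{2s/(2s+1)}$. Our main result is that it cannot continue for all $s$.

\begin{thm}\label{main}
There is an absolute integer $s_0$, and for each $a\in(0,1/2)$ a number $\kappa>0$, with the following property. Let $f\in C^{s_0}(\T)$ be a nonconstant density that is constant on some arc. Assume that $N^a\le2^J\le N^{1-a}$ and $n\ge2^J$. Then, on an event whose probability tends to $1$,
$$\inf_{\tau>0}\|\hat f_\tau-f\|^2\ge N^{-1+\kappa}.$$
\end{thm}

The theorem covers every $C^\infty$ density supported in a proper arc, the analogue of the compact support assumed in \cite[Subsection 3.4]{A06}. For these densities, the same method on the trigonometric basis has risk $O(N^{-1+\eta})$ for every $\eta>0$ \cite[Theorem 3.1]{A06}. The kernels therefore lose a power of $N$, and they miss the minimax rate as soon as $2s/(2s+1)>1-\kappa$. Refining the grid does not help, and neither does choosing $\tau$ from the data or with knowledge of $f$.

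Our proof uses compactness and gives no numerical value for $s_0$ or $\kappa$. The exact regularity at which adaptation stops remains open. The theorem concerns the projection on the intersection of the confidence regions, and makes no claim about the iterative algorithm of \cite{A06}.

\subsection{Thin mixtures}

\begin{dfn}
A discrete real measure is \emph{$q$-thin at scale $h$} if every open interval of length $h$ contains at most $q$ of its atoms, and atoms of opposite signs are at distance at least $h/q$. Measures on $\T$ are identified with periodic measures on $\R$.
\end{dfn}

\begin{thm}\label{approx}
For every integer $q\ge1$ there is an integer $s_0$ with the following property. Let $f\in C^{s_0}(\T)$ be nonconstant, and constant on some arc. Let $L\ge1$ and $M>0$. Consider a finite sum
$$u=\sum_{j\ge1}g_j*\mu_j,\qquad\sum_j2^{j/2}|\mu_j|(\T)\le M,$$
where the $\mu_j$ are real measures. Assume that $\mu_j$ is $q$-thin at scale $h_j$ for $L<j\le j_0$, and that these measures have $K$ atoms in total. Then
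$$\|f-u\|+2^{-j_0/4}\ge\frac{(K+1)^{-s_0}}{C(f,q,L,M)}.$$
\end{thm}

Some assumption on $f$ is needed, since $f$ could be one of the kernels. Thinness is needed too. Indeed, write $\sum_{i\le j}\Delta_if=g_j*\tilde f$, and replace the integral by its Riemann sum on $n'\ge2^{j+1}$ points. This changes the result by $O(\exp[-(2^{-j}n')^2])$. Hence $O(2^j\sqrt j)$ kernels approximate any $f\in C^s$ within $O(2^{-js})$, using of order $\sqrt j$ centres per bandwidth length. We shall see that the estimator never uses more than a bounded number at the scales that matter.

\subsection{Proof of theorems \ref{upper} and \ref{main}}

We put $r=f-\hat f_\tau$ and $\xi(u)=P_Nu-\langle f,u\rangle$.

\begin{lemma}\label{pair}
Let $k\le J$. If $|\langle r,\phi_{j,x}\rangle|\le2w(\phi_{j,x})$ for all $j\le k$ and all grid points $x$, then
$$\langle r,f\rangle\le C\sum_{j\le k}\bigl(2^{j/2}\tau+2^{j-J}\|r\|\bigr)\|\Delta_jf\|+\|r\|\sum_{j>k}\|\Delta_jf\|.$$
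\end{lemma}

\begin{proof}
The Fourier coefficients of $g_j$ are at least $e^{-\pi^2}$ for $|\nu|\le2^j$. Thus $|\langle r,\Delta_jf\rangle|\le C\|g_j*r\|\,\|\Delta_jf\|$. The norm $\|g_j*r\|$ is at most the root mean square of $g_j*r$ on the grid, plus
$$n^{-1}\|(g_j*r)'\|\le C2^{j-J}\|r\|.$$
As $n\ge2^j$, the grid average of $\phi_{j,x}(y)^2$ is bounded uniformly in $y$. So the root mean square is at most $C2^{j/2}\tau$.
\end{proof}

\begin{proof}[Proof of theorem \ref{upper}]
Suppose that $f$ satisfies the constraints. Then $\langle\hat f_\tau,r\rangle\ge0$, that is $\|r\|^2\le\langle r,f\rangle$. Lemma \ref{pair} applies for every $k\le J$ and gives
$$\|r\|^2\le C\tau2^{k(1/2-s)}+C2^{-ks}\|r\|.$$
We take $2^k\asymp\tau^{-2/(2s+1)}$.
\end{proof}

For theorem \ref{main} we may decrease $a$, so we assume $a\le1/4$. We put
\begin{gather*}
b^2=\frac a{1000},\qquad \eta=\frac{b^2}{200},\qquad \tau_0^2=b^2\|f\|_\infty\frac{\log N}N,\\
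j_0=\lfloor\eta\log_2N\rfloor,\qquad j_1=\lfloor\tfrac a2\log_2N\rfloor.
\end{gather*}
Let $\Pi$ be the projection on the frequencies $|\nu|\le2^J\log N$.

\begin{lemma}\label{events}
With probability tending to $1$:
\begin{enumerate}
\item $P_N(\phi_{j,x}^2)\le3c$ for all $x\in\T$ and $j\le j_1$;
\item $|\xi(\phi_{j,x})|\le\tau_0/2$ for all $x\in\T$ and $j\le j_0$;
\item $|\xi(\Pi f)|\le\tau_0$, and $|\xi(\Pi u)|\le N^{-a/3}\|u\|$ for all $u$;
\item at least $N^{a/4}$ grid points $x$, at mutual distances at least $h_{j_1}$, satisfy $\xi(\phi_{j_1,x})\ge3\tau_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each Fourier coefficient of $\xi$ has second moment at most $1/N$, and $\xi(\Pi f)$ has variance $O(1/N)$. Markov's inequality gives (3). Expanding in Fourier series also gives
$$\mathbb E\sup_x|\xi(\phi_{j,x}^2)|\le C2^jN^{-1/2},\qquad
\mathbb E\sup_x|\partial_x\xi(\phi_{j,x})|\le C2^{3j/2}N^{-1/2}.$$
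The first bound proves (1). The second reduces (2) to the bound $\tau_0/4$ on a net of mesh $N^{-2\eta}$. By Bernstein's inequality, that bound fails at a given point with probability at most $N^{-b^2/32+o(1)}$. A union bound proves (2).

For (4), let $h=h_{j_1}\asymp N^{-a/2}$. Choose $k\asymp1/(h\log N)$ grid points, at distances at least $h\log N$, in a closed arc on which $f>\|f\|_\infty/2$. For large $N$, the corresponding variables $\phi_{j_1,x}(X_1)$ have variances at least $\|f\|_\infty/4$, third absolute moments $O(h^{-1/2})$ and covariances $O(h)$. The Berry--Esseen theorem in dimensions one and two has error $O((Nh)^{-1/2})=O(h)$. So each event $\{\xi(\phi_{j_1,x})\ge3\tau_0\}$ has probability at least $N^{-18b^2-o(1)}\ge N^{-a/50}$, and two of these events have covariance $O(h)$. Their number has mean at least $kN^{-a/50}$, and variance at most its mean plus $Ck^2h$. Chebyshev's inequality proves (4).
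\end{proof}

\begin{proof}[Proof of theorem \ref{main}]
We work on the event of lemma \ref{events}, with $N$ large. In particular, $\tau\le w(\phi_{j,x})\le2\tau$ for $j\le j_1$. If a set $Z$ has at most $q$ points in each open arc of length $h_j$, bounding the row sums of the Gram matrix gives
\begin{equation}\label{bessel}
\sum_{x\in Z}\langle r,\phi_{j,x}\rangle^2\le Cq\|r\|^2.
\end{equation}
If $\tau\le\tau_0$, then $|\langle r,\phi_{j_1,x}\rangle|\ge\tau_0$ at the points of (4). Hence $\|r\|^2\ge N^{-1+a/4}$.

Now let $\tau>\tau_0$, and suppose that $\|r\|^2<N^{-1+\kappa}$ with $\kappa\le\eta$. We write $\hat f_\tau=\sum_jg_j*\mu_j$ according to \eqref{kkt}. The constant term is put in $\mu_1$, as a multiple of the Lebesgue measure. We check the assumptions of theorem \ref{approx}.

\smallskip
\emph{Bound on the coefficients.} By \eqref{kkt},
$$\tau\|\gamma\|_1\le P_N\hat f_\tau-\|\hat f_\tau\|^2\le\xi(\hat f_\tau)+\langle r,f\rangle.$$
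Every $\phi$ in the dictionary satisfies $\|\phi-\Pi\phi\|_\infty\le1/(2N)$. So (3) gives
$$\xi(\hat f_\tau)\le\tau_0+N^{-a/3}\|r\|+\|\gamma\|_1/N\le2\tau+\tau\|\gamma\|_1/2.$$
By (2), lemma \ref{pair} applies with $k=j_0$. As $\|\Delta_jf\|\le C2^{-j}$, it gives $\langle r,f\rangle\le C\tau+C2^{-j_0}\|r\|\le C\tau$. Thus $\sum_j2^{j/2}|\mu_j|(\T)\le M$, with $M$ depending only on $f$.

\smallskip
\emph{Thinness.} We count the atoms by Jensen's formula, as Polyanskiy and Wu \cite{PW} do for the nonparametric maximum likelihood estimator. For real $x$, put
$$U_j(x)=P_N\phi_{j,x}-\langle\hat f_\tau,\phi_{j,x}\rangle,\qquad S_j=\|U_j\|_\infty.$$
For $i<j$ we have
\begin{equation}\label{heat}
U_i=\frac{\|g_j\|}{\|g_i\|}\,G_{t_i-t_j}*U_j.
\end{equation}
Hence $\|U_j'\|_\infty\le C2^jS_{j+1}$. Since $|U_j|\le2\tau$ on the grid, we get $S_j\le2\tau+CN^{-a/2}S_{j+1}$ for $j<j_1$. Starting from the trivial bound $S_{j_1}\le N$, we obtain $S_j\le3\tau$ for $j\le j_0+1$.

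Let $L<j\le j_0$ and $R=3\cdot2^L$. Suppose that $|U_j|>\tau/2$ throughout $[x-Rh_j,x+Rh_j]$. Then $U_j$ has constant sign there, and \eqref{heat} gives
$$|U_{j-L}(x)|\ge\frac{\|g_j\|}{\|g_{j-L}\|}\Bigl(0.99\,\frac\tau2-0.01\cdot3\tau\Bigr).$$
For a large absolute constant $L$ this exceeds $3\tau$, which is impossible. So every such interval contains a point $x'$ with $|U_j(x')|\le\tau/2$.

The function $H(x)=[w(\phi_{j,x})^2-U_j(x)^2]/\tau^2$ is entire, and $H(x')\ge3/4$. We have $|G_t(x+iy)|=e^{y^2/(2t)}G_t(x)$. Together with (1), with \eqref{heat} and with $S_{j+1}\le3\tau$, this gives $|H(x+iy)|\le Ce^{2y^2/t_j}$. Jensen's formula on the disc of centre $x'$ and radius $4Rh_j$ bounds the number of zeros within $2Rh_j$ of $x'$ by an absolute constant. By \eqref{kkt}, the atoms of $\mu_j$ are zeros of $H$. Moreover $U_j$ varies by at least $2\tau$ between atoms of opposite signs, while $\|U_j'\|_\infty\le C2^j\tau$. So $\mu_j$ is $q$-thin at scale $h_j$, for an absolute $q$. We take the corresponding $s_0$.

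\smallskip
\emph{Conclusion.} At an atom of $\mu_j$ with $L<j\le j_0$, \eqref{kkt} and (2) give $|\langle r,\phi_{j,x}\rangle|\ge\tau/2$. By \eqref{bessel}, the number of these atoms is
$$K\le Cj_0\|r\|^2/\tau_0^2\le CN^\kappa.$$
Theorem \ref{approx} yields $N^{-\kappa s_0}\le CN^{-\eta/4}$, where $C$ depends neither on $N$ nor on $\tau$. For $\kappa=\eta/(8s_0)$ and large $N$, this is a contradiction.
\end{proof}

\section{A uniqueness theorem for series of Gaussians}\label{unique}

\subsection{Null families}

We fix $q$, and ``thin'' means $q$-thin. We put $\sigma_{-1}=2$, $\sigma_l=4^{-l}$ for $0\le l<\infty$, and $\sigma_\infty=0$. Convolution by $G_0$ is the identity.

\begin{dfn}
A \emph{null family} consists of real Radon measures $\mu_l$ on $\R$, for $-1\le l\le\infty$, such that $\mu_l$ is thin at scale $2^{-l}$ for $0\le l<\infty$, the measure $\bar\mu=\sum_l|\mu_l|$ has polynomial growth, and
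\begin{equation}\label{null}
\sum_{-1\le l\le\infty}G_{\sigma_l}*\mu_l=0.
\end{equation}
An \emph{atom of level $l$} is an atom of $\mu_l$, where $0\le l<\infty$. Given $B\ge1$, such an atom $z$ is \emph{heavy} if $|\mu_l\{z\}|\ge2^{-4Bl}$. The \emph{singular set} $E$ is the closed set formed by the support of $\mu_\infty$ and the limits of sequences of heavy atoms whose levels tend to infinity.
\end{dfn}

\begin{thm}\label{U}
There is an integer $B$, depending only on $q$, such that $E=\R$ for every null family that has an atom.
\end{thm}

Thus a single Gaussian can only be cancelled by corrections that accumulate at every point. This is a relative of the gap theorems of Hadamard and Fabry. The proof borrows the maximal term method of Wiman and Valiron: we look for a test function on which one level dominates all the others. It is important that $B$ does not depend on the growth exponent of $\bar\mu$.

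\subsection{Proof of the theorem}

We first record that a single level cannot cancel itself.

\begin{lemma}\label{cluster}
Let $\psi\ne0$ be a Schwartz function.
\begin{enumerate}
\item Let $\beta_k$ be discrete complex measures with masses of modulus at most $1$, and with at most $q$ atoms in each open interval of length $L_k\to\infty$. If $\psi*\beta_k\to0$ pointwise, then $\beta_k\to0$ vaguely.
\item There are $c_0,L_0>0$ such that $\|\psi*\beta\|_\infty\ge c_0$ whenever $\beta$ is thin at a scale at least $L_0$ and its largest mass has modulus $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (1), any vague limit point $\beta$ has at most $q$ atoms and satisfies $\psi*\beta=0$. Its Fourier transform is entire and vanishes on an interval, so $\beta=0$.

If (2) fails, translations and sign changes give a sequence as in (1) with $\beta_k\{0\}=1$. By thinness, $\beta_k$ is eventually nonnegative on each bounded set. It cannot tend to $0$.
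\end{proof}

\begin{lemma}\label{descent}
There is an integer $B=B(q)$ such that every null family admits a constant $C_0$ with the following property. Let $z$ be an atom of level $l$, and assume that
$$D\ge C_0\log(2+|z|),\qquad|\mu_l\{z\}|\ge e^{-D/10}.$$
Then $I=\{x:|x-z|\le9\sqrt D\,2^{-l}\}$ meets the support of $\mu_\infty$, or contains a heavy atom of level greater than $l$.
\end{lemma}

\begin{proof}
Suppose that neither happens. By the choice of $C_0$, we may assume that $D$ is large in terms of $B$ and that
$$W:=\int e^{-(x-z)^2/8}\,\bar\mu(dx)\le e^{D/100}.$$

\emph{Localization.} We move $z$ to $0$ and take $2^{-l}$ as unit of length, without changing the masses. We multiply \eqref{null} by $e^{-x^2/2}$ and use
$$e^{-x^2/2}G_t(x-y)=\frac{e^{-y^2/(2+2t)}}{\sqrt{1+t}}\;G_{t/(1+t)}\Bigl(x-\frac y{1+t}\Bigr).$$
For $i\ge0$, the part of level $l+i$ lying in $I$ becomes $G_{v_i}*\beta_i$. Here $v_i=1/(1+4^i)$, and $\beta_i$ is thin at scale $\sqrt{v_i/2}$. Taking Fourier transforms, we get
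\begin{equation}\label{fourier}
\Bigl|\sum_{i\ge0}e^{-v_i\omega^2/2}\hat\beta_i(\omega)\Bigr|\le W\bigl(e^{-\omega^2/3}+e^{-10D}\bigr).
\end{equation}
The first term accounts for the levels less than $l$, whose new variances are at least $2/3$. The second accounts for the other levels outside $I$.

Let $e^{-\alpha_i}$ be the largest modulus of a mass of $\beta_i$; we omit the indices with $\beta_i=0$. Then
$$-D/100\le\alpha_0\le D/10+1,\qquad\alpha_i\ge2B\log4^i\quad(i\ge1).$$

\emph{Choice of a level and a frequency.} Let $(j,\lambda)$ minimize
$$\alpha_j+\lambda v_j+D^2/\lambda-B\log\lambda$$
over $j\ge0$ and $\lambda>0$. The lower bound on $\alpha_i$ ensures that the minimum exists. Put $T=\lambda v_j$. Differentiation gives $T=B+D^2/\lambda$. In particular $T\ge B$ and $\lambda\ge\sqrt2D$. Comparison with $(0,\sqrt2D)$ gives
$$\alpha_j+T+D^2/\lambda\le(\sqrt2+0.1)D+B\log\lambda.$$
We have $\sqrt2D\le\lambda/2+D^2/\lambda$. We also have
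$$B\log\lambda=B\log T+B\log(1+4^j)\le\tfrac12(T+\alpha_j)+D/200+C(B).$$
For large $D$, these two inequalities give respectively
\begin{equation}\label{size}
\alpha_j+T\le0.6\lambda,\qquad\alpha_j+1.1\,T\le5D.
\end{equation}

For $i\ne j$, put $u_i=\sqrt{v_i/v_j}$. Comparison with $(i,\lambda/u_i)$ gives
\begin{equation}\label{margin}
\alpha_j-\alpha_i+T(1-u_i^2)\le-T(1-u_i)^2-B(u_i-1-\log u_i).
\end{equation}
Since $v_i/v_{i+1}\ge5/2$, we have $|1-u_i^2|\le5(1-u_i)^2$ and $u_ie^{1-u_i}\le0.92$.

\emph{Contradiction.} Fix $\psi\ne0$ such that $\hat\psi$ is smooth and supported in $[1,\sqrt{1.1}]$. Let $\tilde\beta_i$ be the image of $e^{\alpha_i}\beta_i$ under $x\mapsto\sqrt{2\lambda}\,x$. It is thin at scale $u_i\sqrt T$, with $u_j=1$, and its largest mass has modulus $1$. Define $\psi_i$ by
$$\hat\psi_i(y)=\hat\psi(y)\exp\bigl[\alpha_j-\alpha_i+T(1-u_i^2)y^2\bigr].$$
In \eqref{fourier} we put $\omega=\sqrt{2\lambda}\,y$ and multiply by $\hat\psi(y)e^{\alpha_j+Ty^2}$. By \eqref{size} and $T\le\lambda/2$,
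$$\Bigl\|\psi*\tilde\beta_j+\sum_{i\ne j}\psi_i*\tilde\beta_i\Bigr\|_\infty\le CW(e^{-\lambda/15}+e^{-5D})\le Ce^{-D/20}.$$
By \eqref{margin}, on the support of $\hat\psi$ the exponent in $\hat\psi_i$ is at most
$$-\tfrac12T(1-u_i)^2-B(u_i-1-\log u_i).$$
The first term absorbs the factors produced by two derivatives in $y$. Hence $|\psi_i(x)|\le C(u_ie^{1-u_i})^B/(1+x^2)$. For $B\ge2$ it follows that
$$\sum_{i\ne j}\|\psi_i*\tilde\beta_i\|_\infty\le Cq\sum_{i\ne j}(1+u_i^{-1})(u_ie^{1-u_i})^B\le Cq\,(0.92)^B,$$
with $C$ absolute. We choose $B\ge L_0^2$ so that this is at most $c_0/2$. For large $D$, we contradict lemma \ref{cluster}(2).
\end{proof}

\begin{proof}[Proof of theorem \ref{U}]
We suppose that the family has an atom and that $E\ne\R$.

\smallskip
\emph{Step 1: an edge of the singular set.} We apply lemma \ref{descent} repeatedly. Either we meet the support of $\mu_\infty$, or we obtain heavy atoms $z_k$ of increasing levels $l_k$ with
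$$|z_{k+1}-z_k|\le C2^{-l_k}\sqrt{l_k+\log(2+|z_k|)}.$$
Such a sequence is bounded, and then converges. So $E$ is not empty.

Let $\Gamma$ be the closed set of limits of atoms $z_k$ whose levels $l_k$ tend to infinity and satisfy $\sigma_{l_k}\log|\mu_{l_k}\{z_k\}|\to0$. Then $E\subset\Gamma\cup\operatorname{supp}\mu_\infty$. Lemma \ref{descent}, applied to these atoms with $D=o(4^{l_k})$, shows that $\Gamma\subset E$.

On each compact set disjoint from $\Gamma$, the atoms of large level $l$ have masses at most $e^{-\alpha/\sigma_l}$, for some $\alpha>0$. So the series $\sum_{l<\infty}G_{\sigma_l}*\mu_l$ converges uniformly on a complex neighbourhood of each point outside $\Gamma$. By \eqref{null}, $\mu_\infty$ is real analytic outside $\Gamma$.

Let $\Omega$ be a component of $\R\setminus\Gamma$ that contains a point outside $E$. Then $\mu_\infty$ vanishes near this point, and hence on $\Omega$. Thus $\Omega$ misses $E$, and so it has a finite endpoint. After a translation and a reflection, we may assume that $0\in\Gamma$ and $(0,7\delta)\subset\Omega$ for some $\delta>0$. We fix atoms $z_k\to0$ as in the definition of $\Gamma$, and write $\epsilon=\sigma_{l_k}\to0$.

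\smallskip
\emph{Step 2: Gaussian test functions with complex variance.} For $\zeta\in\mathbb C$, we integrate \eqref{null} against $\exp[-(\cdot-\zeta)^2/(2(1+i)\epsilon)]$. With $\theta_l=\sigma_l/\epsilon$, we obtain
\begin{equation}\label{chirp}
\sum_l\Bigl(\frac{1+i}{1+\theta_l+i}\Bigr)^{1/2}\int\exp\Bigl[-\frac{(z-\zeta)^2}{2\epsilon(1+\theta_l+i)}\Bigr]\mu_l(dz)=0.
\end{equation}
The integrand has modulus $e^{R(z,\theta_l,\zeta)/\epsilon}$, where, for $\zeta=x+iy$,
$$R(z,\theta,\zeta)=\frac{y^2}{2(1+\theta)}-\frac{1+\theta}{2[(1+\theta)^2+1]}\Bigl(z-x-\frac y{1+\theta}\Bigr)^2.$$
At $\zeta_0=(1+2i)\delta$ we have
$$R(0,1,\zeta_0)=\frac{\delta^2}5,\qquad R(z,0,\zeta_0)=2\delta^2-\frac{(z-3\delta)^2}4.$$
The last expression is negative outside $[\delta/6,6\delta]$.

We claim that, for a large $\Theta$ and a small disc $\mathcal D$ around $\zeta_0$, the levels with $\theta_l\notin[1/\Theta,\Theta]$ contribute $O(e^{\delta^2/(10\epsilon)})$ to \eqref{chirp}, uniformly on $\mathcal D$.
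\begin{itemize}
\item For $\theta_l>\Theta$, we use $(1+\theta_l)\epsilon\le3$ and the growth of $\bar\mu$. These levels contribute $O(e^{y^2/(2\Theta\epsilon)})$.
\item For $\theta_l<1/\Theta$ and $z\notin[\delta/6,6\delta]$, we have $R\le\delta^2/10$ by continuity, and $R\le-z^2/10$ for large $|z|$.
\item For $\theta_l<1/\Theta$ and $z\in[\delta/6,6\delta]$, we have $R\le3\delta^2$. This interval lies in $\Omega$, so the total mass involved is at most $e^{-\alpha\Theta/(2\epsilon)}$ for small $\epsilon$.
\end{itemize}
This proves the claim.

\smallskip
\emph{Step 3: one level dominates.} Finitely many ratios $\theta\in4^{\mathbb Z}\cap[1/\Theta,\Theta]$ remain. For each of them, consider the pairs $(z,\epsilon\log|\mu_l\{z\}|)$, where $\theta_l=\theta$. Only the pairs $(z,e)$ in a fixed compact set can make $e+R(z,\theta,\zeta)$ positive on $\mathcal D$. Along a subsequence, the sets of these pairs converge to compact sets $\mathcal K_\theta\subset\R\times(-\infty,0]$, which may be empty. We put
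$$V_\theta(\zeta)=\max\Bigl(0,\ \sup_{(z,e)\in\mathcal K_\theta}[e+R(z,\theta,\zeta)]\Bigr),\qquad V=\max_\theta V_\theta.$$
A bounded interval contains $O(\epsilon^{-1/2})$ atoms of these levels. So the term of ratio $\theta$ in \eqref{chirp} is at most $e^{(V_\theta(\zeta)+o(1))/\epsilon}$, uniformly on $\mathcal D$. The atoms $z_k$ show that $(0,0)\in\mathcal K_1$. Hence $V\ge\delta^2/6$ on $\mathcal D$, if the disc is small enough.

The function $V$ is Lipschitz, so it is differentiable at some interior point $\zeta_1$. All the triples $(z,e,\theta)$ that attain $V(\zeta_1)$ give the same gradient. They therefore give the same complex number
$$p=\frac{z-\zeta_1}{1+\theta+i}.$$
If two of them had ratios $\theta\ne\theta'$, then $z-z'=p(\theta-\theta')$, and $p$ would be real. We would get $R=-p^2(1+\theta)/2\le0$, contrary to $V(\zeta_1)>0$. So exactly one $\theta$ satisfies $V_\theta(\zeta_1)=V(\zeta_1)$. By \eqref{chirp}, there is $c_1>0$ such that the term of this ratio is $O(e^{(V(\zeta_1)-c_1)/\epsilon})$ on a fixed neighbourhood of $\zeta_1$.

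\smallskip
\emph{Step 4: this level cannot be so small.} For its atoms $z$, put
$$b_z=\mu_l\{z\}\exp\Bigl[-\frac{(z-\zeta_1)^2}{2\epsilon(1+\theta+i)}\Bigr].$$
Let $z_*$ maximize $|b_z|$. Then $z_*$ stays bounded, and $|b_{z_*}|=e^{(V(\zeta_1)+o(1))/\epsilon}$. On the line $\zeta=\zeta_1+i(1+\theta+i)\omega$, with $\omega$ real, the integral in \eqref{chirp} equals $\sum_zb_ze^{i\omega z/\epsilon}$ times a factor of modulus $e^{O(|\omega|)/\epsilon}$. Consequently the Fourier transform of
$$\beta_k=\sum_z\frac{b_z}{b_{z_*}}\,\delta_{(z-z_*)/\epsilon}$$
tends to $0$ uniformly near the origin. This measure has at most $q$ atoms in each open interval of length $\sqrt{\theta/\epsilon}$. By lemma \ref{cluster}(1), $\beta_k\to0$ vaguely.

But the mass of $\beta_k$ at $y=(z-z_*)/\epsilon$ is
$$\frac{\mu_l\{z\}}{\mu_l\{z_*\}}\exp\Bigl[-\frac{2(z_*-\zeta_1)y+\epsilon y^2}{2(1+\theta+i)}\Bigr].$$
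Along a subsequence, the exponential converges locally uniformly to a function without zeros. The first factor is $1$ at $y=0$, and by thinness it is eventually positive for bounded $y$. So $\beta_k$ does not tend to $0$, a contradiction.
\end{proof}

\section{Counting the kernels}\label{count}

\subsection{Dominant boxes}

We now prove theorem \ref{approx}, and keep its notation. We put $\mu_j=0$ for $j\le0$, and $A=8B+2$. The argument is a blow-up around well chosen points, a standard device in regularity theory.

\begin{dfn}
A \emph{box} is a pair $Q=(x,j)\in\R\times\mathbb Z$. Its level is $j$, its interval is $I_Q=[x-h_j,x+h_j]$, and its weight is
$$\Xi(Q)=h_j^{-1/4}\sum_{l\ge j}|\mu_l|(I_Q).$$
For $Q'=(x',j')$, we put $\rho(Q,Q')=\max\{1,(|x-x'|+h_{j'})/h_j\}$. The box $Q$ is \emph{dominant} if $\Xi(Q)>0$ and $\Xi(Q')\le\rho(Q,Q')^A\,\Xi(Q)$ for all $Q'$.
\end{dfn}

The assumption on the masses gives
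\begin{equation}\label{weight}
\Xi(x,j)\le2M2^{-j/4}\quad(j\ge1),\qquad\Xi(x,j)\le CMh_j\quad(j\le0).
\end{equation}
If $\Xi(Q)>0$, some box $Q^*$ maximizes $\Xi(Q')\rho(Q,Q')^{-A}$ over $Q'$. Indeed the sum defining $u$ is finite, $\Xi$ is upper semicontinuous in $x$, and \eqref{weight} controls large or distant boxes. Since $\rho(Q,Q'')\le\rho(Q,Q')\rho(Q',Q'')$, the box $Q^*$ is dominant. It also satisfies
\begin{equation}\label{star}
\Xi(Q^*)\ge\rho(Q,Q^*)^A\,\Xi(Q).
\end{equation}
We write $3I$ for the interval with the same centre as $I$ and three times its length.

\begin{lemma}\label{branch}
There is $\delta=\delta(q)\in(0,1)$ with the following property. Let $Q$ be a dominant box of level $j\ge1$. Assume that $\mu_l$ is thin at scale $h_l$ for $j\le l\le j+1/\delta$, and that
\begin{equation}\label{small}
\|f-u\|+h_j^{A+1}\|f^{(A+1)}\|_\infty\le\delta\,\Xi(Q).
\end{equation}
Then there are two dominant boxes $Q'$ and $Q''$, of weights at least $\delta\,\Xi(Q)$, such that $3I_{Q'}$ and $3I_{Q''}$ are disjoint subsets of $3I_Q$.
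\end{lemma}

\begin{lemma}\label{root}
For every $i$ there is $c_i>0$, depending also on $f,q,L,M$, such that $\|f-u\|+2^{-j_0/4}\le c_i$ implies the existence of a dominant box of level at least $i$ and weight at least $c_i$.
\end{lemma}

\subsection{Proof of the lemmas and of theorem \ref{approx}}

\begin{proof}[Proof of lemma \ref{branch}]
Suppose that there are counterexamples with $\delta_k\to0$; the function $f$ and the bound $M$ may vary with $k$. We map $I_Q$ onto $[-1,1]$, renumber the levels so that $Q$ has level $0$, and divide the masses by $\sum_{l\ge j}|\mu_l|(I_Q)$. We call the new measures $\mu_l^k$, for $l\in\mathbb Z$. Level $l$ now has variance $4^{-l}$, and $Q$ has weight $1$. Dominance means that
\begin{equation}\label{growth}
\sum_{l\ge i}|\mu_l^k|([y-2^{-i},y+2^{-i}])\le2^{-i/4}\max\{1,|y|+2^{-i}\}^A
\end{equation}
for all $y$ and all $i\in\mathbb Z$.

Along a subsequence, $\mu_l^k$ converges vaguely to a thin measure $\mu_l$ for each $l\ge0$. The separation of signs gives $|\mu_l^k|\to|\mu_l|$. We may also assume that
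$$\sum_{l\ge0}\mu_l^k\to\sum_{0\le l<\infty}\mu_l+\mu_\infty,\qquad
\sum_{l\ge0}|\mu_l^k|\to\sum_{0\le l<\infty}|\mu_l|+\pi,$$
with $|\mu_\infty|\le\pi$. By \eqref{growth}, $\pi$ gives no mass to points. The second limit gives mass at least $1$ to $[-1,1]$.

We complete these measures into a null family. By \eqref{small}, the rescaled $f-u$ has $L^1$ norm at most $\delta_k$ on each unit interval. The derivative of order $A+1$ of the rescaled $f$ is also at most $\delta_k$. Hence the derivative of order $A+1$ of $\sum_lG_{4^{-l}}*\mu_l^k$ tends to $0$ as a distribution. The negative levels contribute $G_2*v_k$ to this derivative, where
$$v_k=\sum_{i\ge1}G_{4^i-2}^{(A+1)}*\mu_{-i}^k.$$
By \eqref{growth},
$$|v_k(y)|\le C\sum_{i\ge1}2^{-i(A+2)}2^{i/4}(|y|+2^i)^A\le C(1+|y|)^A.$$
Let $v$ be a weak limit point of $v_k$. The nonnegative levels converge to $\sum_{0\le l\le\infty}G_{\sigma_l}*\mu_l$. Convolution by $G_2$ is a bijection on the polynomials of degree at most $A$. So \eqref{null} holds if the density of $\mu_{-1}$ is a suitable primitive of $v$ of order $A+1$.

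If this family has an atom, then $E=\R$ by theorem \ref{U}. If it has none, then $\pi([-1,1])\ge1$. In both cases there are two distinct points of $[-1,1]$, each of which lies in the support of $\pi$ or is a limit of heavy atoms of levels tending to infinity.

Arbitrarily close to either point, we can therefore find $y$ and an arbitrarily small $h=2^{-i}$ such that
$$\Bigl(\sum_{i\le l<\infty}|\mu_l|+\pi\Bigr)\bigl((y-h,y+h)\bigr)\ge h^{4B}.$$
For a point in the support of $\pi$, this follows by covering a fixed neighbourhood with $O(1/h)$ intervals. For large $k$, the box $Q_1=(y,i)$ has weight at least $h^{4B+1}=h^{A/2}$.

Let $d$ be the distance from $y$ to the centre of $Q_1^*$, plus the half-length of its interval. By \eqref{star} and the dominance of $Q$,
$$(d/h)^Ah^{A/2}\le\Xi(Q_1^*)\le(2+d)^A.$$
So $d\le4\sqrt h$ when $h\le1/4$. We make these choices near each of the two points, independently of $k$ and with $h$ small enough. The two resulting dominant boxes have disjoint triple intervals inside $[-3,3]$. Their weights are bounded below independently of $k$. This contradicts $\delta_k\to0$.
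\end{proof}

\begin{proof}[Proof of lemma \ref{root}]
Otherwise there are sums $u_k\to f$, with $j_0\to\infty$, that have no dominant box of level at least $i$ and weight at least $1/k$. Along a subsequence, each of their measures converges weakly. The bound $M$ controls the tails, so $f=\sum_jg_j*\mu_j$ for the limit measures. These are thin for $j>L$.

Let $f_0$ be the value of $f$ on the arc where it is constant. The function $\sum_{j\le L}g_j*\mu_j-f_0$ is the convolution of $G_{2t_{L+1}}$ with a bounded function. Taking $h_{L+1}$ as unit of length and $\mu_\infty=(f_0-f)\,dx$, we obtain a null family. It has an atom, because $f$ is not analytic. As $\mu_\infty$ vanishes on an interval, theorem \ref{U} provides heavy atoms of arbitrarily large level $j$.

For such an atom $z$ and for large $k$, the box $Q=(z,j)$ has weight at least $h_j^{A/2}$ with respect to $u_k$. If $h^*$ is the half-length of $I_{Q^*}$, then \eqref{weight} and \eqref{star} give
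$$(h^*)^Ah_j^{-A/2}\le CM\max\{1,h^*\}.$$
For a fixed large $j$, the dominant box $Q^*$ thus has level at least $i$ and weight at least $h_j^{A/2}$. This is a contradiction for large $k$.
\end{proof}

\begin{proof}[Proof of theorem \ref{approx}]
Let $s_0$ be an integer at least $\max\{A+1,\log_2(1/\delta)\}$. Put $e=\|f-u\|+2^{-j_0/4}$. We may assume that $e$ is smaller than any given constant depending on $f,q,L,M$.

For every $x$ we have $\Xi(x,0)\ge\|u\|_{L^1}\ge\|f\|_{L^1}/2$. A dominant box of level $j\ge0$ therefore has weight at least $2^{-Aj}\|f\|_{L^1}/2$. So we can fix $i>L$, with $6h_i<1$, such that every dominant box $Q$ of level $j\ge i$ satisfies
$$h_j^{A+1}\|f^{(A+1)}\|_\infty\le\tfrac\delta2\,\Xi(Q).$$

Suppose that such a box has weight at least $C_1e$, where $C_1=C_1(q,M)$ is large. Then \eqref{small} holds, and \eqref{weight} gives $j+1/\delta\le j_0$. So lemma \ref{branch} applies. Moreover, the levels greater than $j_0$ contribute at most $2M2^{-j_0/4}$ to the weight. Hence $I_Q$ contains one of the $K$ atoms.

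We start from the box of lemma \ref{root} and apply lemma \ref{branch} repeatedly. As long as $c_i\delta^k\ge C_1e$, we obtain $2^k$ dominant boxes of levels at least $i$ and weights at least $c_i\delta^k$. Their intervals are disjoint and lie in one period, so $K\ge2^k$. For the least $k$ with $2^k>K$, we must therefore have
$$C_1e>c_i\delta^k\ge c_i(2K+2)^{-s_0}.\qedhere$$
\end{proof}

\end{document}
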